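# Distributional Model Equivalence for History-Dependent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper distribution equivalent model reproduces the return distribution of every stationary policy. Optimal risk-sensitive policies, however, react to the rewards already collected. We show that planning over such policies in an equivalent model can lose a constant fraction of the return range. In contrast, agreement on time-dependent Markov policies suffices for every risk measure, although these policies never observe a reward. This guarantee is only logarithmically stable: Wasserstein error $\varepsilon$ on Markov policies gives a worst-case CVaR planning loss of $\Theta(1/\log(1/\varepsilon))$, with no dependence on the numbers of states and actions. The same mechanism separates the standard sketches exponentially. Matching $d$ moments gives loss $\Theta(1/d)$, whereas matching $d$ quantiles or $d$ categorical probabilities gives $\Theta(1/\log d)$.

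## 1 Introduction

Decision-aware model learning asks a model to be correct only about the quantities that a planner uses (Farahmand et al., 2017). For expected return, it suffices to match the values of stationary policies (Grimm et al., 2021). Kastner et al. (2023) extended this idea to risk by matching return distributions, or chosen statistics of them. They proved that a stationary policy optimal in a distribution equivalent model is optimal among stationary policies in the environment.

Stationarity costs nothing for expected return, but it is a real restriction for other risk measures. The standard method for optimizing conditional value at risk (CVaR) conditions on the accumulated reward (Bäuerle & Ott, 2011), and the same device handles many other objectives (Ávila Pires et al., 2025). Kastner et al. note the restriction in their Appendix D, and retain it.

We study the following question: *if a model predicts the returns of policies without memory, can it be used to plan over policies with memory?* Our contributions are as follows.

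- Exact agreement on stationary policies does not suffice (Section 3).
- Exact agreement on time-dependent Markov policies suffices for every risk measure (Section 4.1).
- Approximate agreement suffices at a logarithmic rate, and this rate is optimal (Section 4.2).
- For a given CVaR guarantee, quantile and categorical sketches must be exponentially larger than moment sketches (Section 5).

### Notation

We write $W_1$ for the 1-Wasserstein distance and $\hat\nu(z)=\int e^{izr}\nu(dr)$. We put $r_+=\max(r,0)$ and $r_-=\max(-r,0)$. The letters $c,C$ denote positive absolute constants that may change between lines, and $c_\alpha>0$ depends only on $\alpha$.

## 2 Background

The state space $\mathcal X$ and action space $\mathcal A$ are finite, and $\gamma\in(0,1)$. A model consists of a reward kernel and a transition kernel. Rewards lie in $[-(1-\gamma),1-\gamma]$, so the return $G=\sum_k\gamma^kR_k$ lies in $[-1,1]$. Its law under policy $\pi$ from state $x$ is $\eta^\pi(x)$ in the environment $m^*$ and $\eta^\pi_{\tilde m}(x)$ in a model $\tilde m$.

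### 2.1 Model equivalence

For a policy class $\Pi$, Kastner et al. (2023) define
$$\mathcal M^\infty_{\rm dist}(\Pi)=\{\tilde m:\eta^\pi_{\tilde m}(x)=\eta^\pi(x)\text{ for all }\pi\in\Pi,\ x\in\mathcal X\}.$$
A *sketch* $\psi$ maps distributions to $\mathbb R^d$ (Rowland et al., 2019). The class $\mathcal M^\infty_\psi(\Pi)$ requires only that the two laws have the same sketch.

Related work on approximate equivalence (Grimm et al., 2022; Dann et al., 2026) concerns expected values. Letcher et al. (2026) recover the transition kernel from the values of many reward functions. Our hypotheses do not identify the kernel.

### 2.2 Risk-sensitive planning with memory

Following Ávila Pires et al. (2025), we call $S_k=\sum_{j<k}\gamma^jR_j$ the *stock*. We use four classes of randomized policies,
$$\Pi_{\rm stat}\subset\Pi_{\rm Mark}\subset\Pi_{\rm stock}\subset\Pi_{\rm all}.$$
Their actions depend, respectively, on $X_k$, on $(k,X_k)$, on $(k,X_k,S_k)$, and on the whole history together with private randomness.

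We use a theorem of Derman & Strauch (1966). In a controlled Markov process with a fixed initial state, replace any policy by the conditional law of its action given the time and current state. Then all state-action marginals are unchanged. Applied to $(X_k,S_k)$, this shows that stock policies attain every attainable return law. Lazzati & Metelli (2025) use a discretized form of this reduction.

A risk measure $\rho$ is a function of the return law, to be maximized. We write $\operatorname{Lip}(\rho)$ for its Lipschitz constant in $W_1$. Our main example is
$$\mathrm{CVaR}_\alpha(\nu)=\frac1\alpha\int_0^\alpha F_\nu^{-1}(u)\,du,\qquad \alpha\in(0,1),$$
whose Lipschitz constant is at most $1/\alpha$.

**Definition 2.1.** Let $\sim$ be a notion of agreement between models. Its *planning loss* for $\rho$ is
$$\sup_{\tilde m,x}\ \inf_{\pi\in\Pi_{\rm all}}\ \sup_{m^*\sim\tilde m}\Big\{\sup_{\pi'\in\Pi_{\rm all}}\rho(\eta^{\pi'}(x))-\rho(\eta^\pi(x))\Big\}.$$
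The outer supremum ranges over all finite state and action spaces, with $\gamma$ fixed.

A lower bound on this loss applies to every planner that sees only $\tilde m$.

## 3 Limitations of stationary equivalence for history-dependent planning

A stationary policy acts in the same way whenever it reaches a given state. Model errors at different arrival times can therefore cancel.

For example, consider two independent payments, each either safe (s) or risky (r). Write ? for a payment whose type the agent chooses, and compare the uniform lotteries over
$$\{(?,\mathrm s),\ (\mathrm r,?),\ (\mathrm s,\mathrm r)\}\qquad\text{and}\qquad\{(?,\mathrm r),\ (\mathrm s,?),\ (\mathrm r,\mathrm s)\}.$$
They coincide if every ? becomes s, and also if every ? becomes r. Only the first lets the agent turn cautious after the first payment has gone well. Implementing these lotteries in an MDP gives the following result.

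**Proposition 3.1.** *For all $\gamma,\alpha\in(0,1)$, the relation $\tilde m\in\mathcal M^\infty_{\rm dist}(\Pi_{\rm stat})$ has $\mathrm{CVaR}_\alpha$ planning loss at least*
$$\frac{\min(\alpha,1-\alpha)}{256\,\alpha}\,\gamma^4 .$$
*The witnessing models have two actions and the same deterministic rewards. They differ only in the transitions out of one state.*

For rewards bounded by $R_{\max}$, this loss is of order $R_{\max}/(1-\gamma)$ as $\gamma\to1$.

## 4 The Markov equivalence principle

### 4.1 Exact equivalence

Letting the test policies depend on time removes the problem.

**Theorem 4.1.** *We have $\mathcal M^\infty_{\rm dist}(\Pi_{\rm Mark})=\mathcal M^\infty_{\rm dist}(\Pi_{\rm stock})$. For any $\tilde m$ in this class and any risk measure, a stock policy that is optimal from $x$ in $\tilde m$ is optimal from $x$ among all policies in $m^*$.*

To see the mechanism, consider a single decision at a fixed time and state. Let $w,\tilde w$ be the laws of the stock there, and let $\Delta$ be the difference between the payoff laws of two actions. Agreement under both actions gives
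$$(w-\tilde w)*\Delta=0. \tag{1}$$
The Fourier transforms of both factors are entire, so one factor vanishes. Either the decision is irrelevant or the model has the correct stock law.

### 4.2 Approximate equivalence

**Definition 4.2.** For $L>0$, two models are *$L$-close* if the characteristic functions of their returns differ by at most $e^{-L}$ on $[0,L]$, for every Markov policy and initial state.

**Theorem 4.3.** *For every model $\tilde m$, state $x$, policy $\pi\in\Pi_{\rm all}$ and $L>0$, there is a policy $\bar\pi$ such that every $m^*$ that is $L$-close to $\tilde m$ satisfies*
$$W_1\big(\eta^{\bar\pi}(x),\eta^\pi_{\tilde m}(x)\big)\le\frac{C}{(1-\gamma)^3L}.$$
*Consequently, $L$-closeness has planning loss at most $C\operatorname{Lip}(\rho)/((1-\gamma)^3L)$.*

The policy $\bar\pi$ is constructed from $\tilde m$ alone, and acts on a slightly noisy copy of the stock. The main difficulty is to handle many decisions without losing a logarithm at each one. We show that each decision hides only a limited number of frequencies, and that these numbers add over time.

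Both factors in (1) can be substantial while their convolution is exponentially small. This makes the rate sharp.

**Theorem 4.4.** *For $\varepsilon\in(0,1)$, consider the relation $W_1(\eta^\pi(x),\eta^\pi_{\tilde m}(x))\le\varepsilon$ for all $\pi\in\Pi_{\rm Mark}$ and all $x$. Its planning loss is at most*
$$\frac{C\operatorname{Lip}(\rho)}{(1-\gamma)^3\log(1/\varepsilon)}.$$
*For $\mathrm{CVaR}_\alpha$ and all sufficiently small $\varepsilon$, the loss is at least $c_\alpha\gamma^3/\log(1/\varepsilon)$. The lower bound holds even if the laws are also $\varepsilon$-close in total variation.*

## 5 Statistical functional equivalence on Markov policies

We compare three sketches of size $d\ge2$.

- The *moment sketch* records $\mathbb E G,\dots,\mathbb E G^d$.
- The *quantile sketch* records the quantiles at levels $(2l-1)/(2d)$, for $1\le l\le d$ (Dabney et al., 2018).
- The *categorical sketch* records $\mathbb E(1-|G-z_l|/h)_+$, where $z_1,\dots,z_d$ is the grid on $[-1,1]$ with spacing $h=2/(d-1)$ (Bellemare et al., 2017).

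Each determines a single return law up to $O(1/d)$ in $W_1$; for moments, see Kong & Valiant (2017). For policy evaluation, Bringas Miranda et al. (2026) separate moment and quantile methods by a factor of the horizon. For model equivalence, the separation is exponential even at a fixed discount.

**Theorem 5.1.** *Fix $\gamma,\alpha\in(0,1)$. As $d\to\infty$, the $\mathrm{CVaR}_\alpha$ planning loss of the relation $\tilde m\in\mathcal M^\infty_\psi(\Pi_{\rm Mark})$ is as follows.*

| Sketch | Planning loss |
|---|---|
| Moment | $\Theta(1/d)$ |
| Quantile | $\Theta(1/\log d)$ |
| Categorical | $\Theta(1/\log d)$ |

*The upper bounds hold for every Lipschitz risk measure, with constant $C\operatorname{Lip}(\rho)(1-\gamma)^{-3}$. The moment bound still holds if each moment agrees only to within $e^{-d}$.*

Moments do better because they determine the low frequencies of a law to exponential precision. The lower bound in the moment row is classical.

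**Remark 5.2.** Suppose that, from each initial state, every state where the actions differ can be reached at only one time, common to both models. This covers episodic problems whose state includes the time. Markov and stationary policies then impose the same conditions, so Sections 4 and 5 apply to the original classes of Kastner et al. (2023). The examples proving the lower bounds in Theorems 4.4 and 5.1 have this property.

## 6 Conclusion

A model can be certified for history-dependent planning by policies that observe only the state and the time. Observing the state alone is not enough. In the worst case, planning loss $\delta$ requires agreement to precision $e^{-\Theta(1/\delta)}$. A moment sketch achieves this loss with $\Theta(1/\delta)$ statistics, whereas quantile and categorical sketches need $e^{\Theta(1/\delta)}$.

## A Additional results

A Markov policy tests a product of Bellman operators at a single frequency. A stock policy produces products whose frequency changes over time. This appendix compares products of the second kind using agreement on the first.

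**Lemma A.1.** *Let $g$ be the Fourier transform of a complex measure on $[-\tau,\tau]$ with total variation at most $v$. Let $z_1,\dots,z_q$ be real points at mutual distance at least $h$, where $\tau h\le1$. If $\theta\in\mathbb R$ satisfies $\tau|\theta-z_j|\le q/8$ for all $j$, then*
$$|g(\theta)|\le\Big(\frac2{\tau h}\Big)^q\max_j|g(z_j)|+e^{-q}v.$$

*Proof.* Interpolate $g$ at the $z_j$, taken in increasing order. The absolute values of the Lagrange basis polynomials at $\theta$ sum to at most
$$\sum_{j=1}^q\frac{(q/(8\tau h))^{q-1}}{(j-1)!\,(q-j)!}=\frac{(q/4)^{q-1}}{(q-1)!\,(\tau h)^{q-1}}\le\frac{e^{q/4}}{(\tau h)^q}.$$
Since $|g^{(q)}|\le\tau^qv$, the Hermite–Genocchi formula bounds the remainder by $v(q/8)^q/q!\le v(e/8)^q\le ve^{-q}$. ∎

For $u:\mathcal X\times\mathcal A\to\mathbb C$ and $f:\mathcal X\to\mathbb C$, define
$$T_k^u(z)f(x)=\sum_au(a|x)\,\mathbb E\big[e^{iz\gamma^kR}f(X')\mid x,a\big].$$
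Call $u$ a *rule* if each $u(\cdot|x)$ is a probability vector. Call it a *contrast* if $\sum_au(a|x)=0$ and $\sum_a|u(a|x)|\le1$ for every $x$.

For a Markov policy $\pi$, let $\phi_k^\pi(z)$ be the function $x\mapsto\widehat{\eta^\pi(x)}(\gamma^kz)$. Define
$$[f]_{k,z}=\inf\Big\{\sum_j|c_j|:\ f=\sum_jc_j\phi_k^{\pi_j}(z),\ \pi_j\in\Pi_{\rm Mark}\Big\},$$
where the sums are finite and $\inf\emptyset=\infty$. These objects refer to $m^*$, and tildes denote their counterparts in $\tilde m$. Throughout this appendix we assume, for some $b>0$ and $\varepsilon\ge0$, that
$$\|\phi_0^\pi(z)-\tilde\phi_0^\pi(z)\|_\infty\le\varepsilon\qquad(\pi\in\Pi_{\rm Mark},\ 0\le z\le b). \tag{2}$$
The same bound then holds for every $\phi_k^\pi$.

A *block* from $j$ to $k$ is a product $F(z)=T_j^{u_j}(z)\cdots T_{k-1}^{u_{k-1}}(z)$, where $u_j$ is a rule or a contrast and the others are rules. We allow $k=\infty$. Such a block is applied only to $f=1$, with
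$$F(z)1=T_j^{u_j}(z)\,\phi_{j+1}^{(u_{j+1},u_{j+2},\dots)}(z),\qquad[1]_{\infty,z}=1.$$

**Lemma A.2.** *Let $F$ be a block from $j$ to $k$.*

*(a) There is a substochastic matrix $P$ such that, for all $f$ and $x$, the function $z\mapsto F(z)f(x)$ is the Fourier transform of a measure on $[-\gamma^j,\gamma^j]$ with total variation at most $(P|f|)(x)$.*

*(b) If $u_j$ is a contrast and $|g|\le|F(z)f|$ pointwise, then $[g]_{j,z}\le2[f]_{k,z}$.*

*(c) If $0\le z\le b$ and $[f]_{k,z}<\infty$, then $\|(F-\tilde F)(z)f\|_\infty\le4\varepsilon[f]_{k,z}$.*

*Proof.* (a) Sum over trajectories, taking for $P$ the product of the matrices $T_l^{|u_l|}(0)$. If $k=\infty$, take $P=I$.

(b) A real contrast $v$ is half the difference of the two rules $2v_\pm+(1-\sum_a|v(a|x)|)\delta_{a_0}$, for any fixed action $a_0$. Thus every contrast is a combination of four rules whose coefficients have absolute sum 2.

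Write $g=s\cdot F(z)f$ with $|s|\le1$. Then $su_j$ is again a contrast. A block of rules maps each $\phi_k^\pi(z)$ to some $\phi_j^{\pi'}(z)$, so expanding $su_j$ into rules proves the claim.

(c) For a block of rules,
$$(F-\tilde F)\phi_k^\pi=(\phi_j^{\pi'}-\tilde\phi_j^{\pi'})+\tilde F(\tilde\phi_k^\pi-\phi_k^\pi)$$
has norm at most $2\varepsilon$. The second term is absent if $k=\infty$. Now expand $f$, and expand $u_j$ into rules. ∎

**Lemma A.3.** *Let $\theta_0,\dots,\theta_{H-1}$ be real, and let $u_0$ be a rule. For $k\ge1$, let $u_k$ be a rule if $\theta_k=\theta_{k-1}$ and a contrast otherwise. For a Markov policy $\pi$, put*
$$\Phi=T_0^{u_0}(\theta_0)\cdots T_{H-1}^{u_{H-1}}(\theta_{H-1})\,\phi_H^\pi(\theta_{H-1}).$$
*Choose $\ell>0$ and integers $N_k\ge\max\{\ell,\,8\gamma^k(|\theta_k|+b)\}$, and set*
$$N=\sum_{k<H}N_k,\qquad\Lambda_k=\Big(\frac{2N}{b\gamma^k}\Big)^{N_k},\qquad M=\prod_{k<H}2\Lambda_k\binom N{N_k}.$$
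*Then $\|\Phi-\tilde\Phi\|_\infty\le2HM\varepsilon+2H^2e^{-\ell}$.*

*Proof.* Let $k_1<\dots<k_p$ be the times at which the frequency changes, and put $k_0=0$ and $k_{p+1}=\infty$. These times divide the product into blocks $F_0,\dots,F_p$ with frequencies $\vartheta_j=\theta_{k_j}$. Set $f_{p+1}=1$ and $f_j=F_j(\vartheta_j)f_{j+1}$, so that $\Phi=f_0$. Let $Z=\{b/N,2b/N,\dots,b\}$.

*Decomposition.* For $j=p+1,\dots,1$ we construct a list of at most $\prod_{l=j}^p\binom N{N_{k_l}}$ pairs $(f,E)$, with $E\subseteq Z$, having two properties.

1. Summing over the list, $\sum|f|\le1$ pointwise and $\|f_j-\sum f\|_\infty\le(p+1-j)e^{-\ell}$.
2. Each pair has $|E|\le\sum_{l=j}^pN_{k_l}$, and $[f]_{k_j,z}\le\prod_{l=j}^p2\Lambda_{k_l}$ for all $z\in Z\setminus E$.

For $j=p+1$, take the single pair $(1,\emptyset)$. Now let $(f,E)$ belong to list $j+1$. For each $x$, let $B(x)$ consist of the $N_{k_j}$ points of $Z$ where $|F_j(z)f(x)|$ is smallest, breaking ties arbitrarily. Lemmas A.1 and A.2(a) give
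$$|F_j(\vartheta_j)f(x)|\le\Lambda_{k_j}|F_j(z)f(x)|+e^{-\ell}(P_j|f|)(x)\qquad(z\in Z\setminus B(x)).$$
Obtain $f'(x)$ from $F_j(\vartheta_j)f(x)$ by reducing its modulus by $e^{-\ell}(P_j|f|)(x)$, stopping at zero. For each $B\subseteq Z$ of size $N_{k_j}$, add to list $j$ the pair
$$\big(f'\,\mathbf 1_{\{x:B(x)=B\}},\ E\cup B\big).$$
For $z\in Z\setminus(E\cup B)$, its function is bounded in modulus by $\Lambda_{k_j}|F_j(z)f|$ pointwise. The block $F_j$ begins with a contrast, so Lemma A.2(b) gives property 2.

For property 1, note that $|f'|\le P_j|f|$. Summed over list $j+1$, the reductions total at most $e^{-\ell}$. Finally, $F_j(\vartheta_j)$ does not increase the supremum norm of the previous error.

*Comparison.* Fix $0\le j\le p$ and a pair $(f,E)$ in list $j+1$. At least $N_{k_j}$ points of $Z$ lie outside $E$. Applying Lemma A.2(c) at $N_{k_j}$ of them, and then Lemma A.1, gives
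$$|(F_j-\tilde F_j)(\vartheta_j)f|\le4\varepsilon\Lambda_{k_j}\prod_{l=j+1}^p2\Lambda_{k_l}+e^{-\ell}(P_j+\tilde P_j)|f|.$$
Sum over the list and use property 1 to obtain
$$\|(F_j-\tilde F_j)(\vartheta_j)f_{j+1}\|_\infty\le2M\varepsilon+2He^{-\ell}.$$
The result follows from
$$\Phi-\tilde\Phi=\sum_{j=0}^p\tilde F_0(\vartheta_0)\cdots\tilde F_{j-1}(\vartheta_{j-1})\,(F_j-\tilde F_j)(\vartheta_j)f_{j+1},$$
since $p+1\le H$ and the prefixes have norm at most 1. ∎

## B Proofs

### B.1 Section 3 proofs

All our lower bounds use the following construction. Let $D$ be the least integer with $\lambda:=\gamma^D\le1/2$, and put $r=\gamma^2\lambda/2$. Then $\lambda\ge\gamma/2$ and $r\ge\gamma^3/4$.

A *sink* is an absorbing state that pays a constant reward. There is a root, which is never re-entered, and a decision state $y$. Both pay zero. From the root, three kinds of *route* are available for each $|s|\le2r$.

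- The route $\mathrm{exit}(s)$ enters a sink and gives return $s$.
- The route $\mathrm{early}(s)$ follows a deterministic chain and reaches $y$ at time $D+1$ with stock $s$.
- The route $\mathrm{late}(s)$ does the same at time $2D+1$.

These routes respect the reward bound because $\sum_{k=1}^D\gamma^k(1-\gamma)\ge\gamma/2\ge2r$. Each action at $y$ leads to a random sink. Since $\gamma^{D+2}=2r$, its contribution to the return after an early arrival can have any finitely supported law on $[-2r,2r]$. After a late arrival, this contribution is multiplied by $\lambda$.

A *lottery* is a finitely supported law on routes. Take two lotteries, labelled $+$ and $-$, and let $0<\beta\le\beta_0:=\min(\alpha,1-\alpha)$. Root action $\pm$ plays lottery $\pm$ with probability $\beta$, and $\mathrm{exit}(0)$ otherwise. The second model exchanges the two root actions. The models agree from every other initial state.

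Let $\mathrm{sh}_\pm$ be the least expected shortfall $\mathbb E G_-$ attainable given lottery $\pm$.

**Lemma B.1.** *If these two models satisfy a reflexive and symmetric relation, its $\mathrm{CVaR}_\alpha$ planning loss is at least $\beta\,|\mathrm{sh}_+-\mathrm{sh}_-|/(2\alpha)$.*

*Proof.* From the root, every policy has $\mathbb P(G<0)\le\alpha\le\mathbb P(G\le0)$. Its CVaR is therefore $-\mathbb EG_-/\alpha$. Either model may be the environment, and in one of them the planner selects the action with the worse lottery with probability at least $1/2$. ∎

**Proof of Proposition 3.1.** Work in units of $r$. Let $W$ equal $1$ with probability $3/4$ and $-1$ otherwise. After an early arrival at $y$, the safe action contributes $0$ and the risky action contributes an independent copy $W'$. Each lottery is uniform over three random routes:
$$+:\quad\mathrm{early}(-1),\quad\mathrm{late}(W-1),\quad\mathrm{exit}(\lambda W-1),$$
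$$-:\quad\mathrm{early}(\lambda W-1),\quad\mathrm{late}(-1),\quad\mathrm{exit}(W-1).$$
Under the safe action, both lotteries make $G+1$ an equal mixture of $0$, $W$ and $\lambda W$. Under the risky action, both make it an equal mixture of $W$, $\lambda W$ and $W+\lambda W'$. A stationary policy mixes these two cases, so the models agree on $\Pi_{\rm stat}$.

In lottery $-$, the risky action minimizes the shortfall at every arrival. At $\mathrm{early}(-\lambda-1)$ and $\mathrm{late}(-1)$, the return is always negative and $\mathbb EW>0$. At $\mathrm{early}(\lambda-1)$, the risky shortfall $(2-\lambda)/4$ is at most the safe shortfall $1-\lambda$.

Always choosing the risky action thus gives shortfall $\mathrm{sh}_-$ in both lotteries. In lottery $+$, the route $\mathrm{late}(0)$ has probability $1/4$, and acting safely there saves $\lambda/4$. In the original units,
$$\mathrm{sh}_--\mathrm{sh}_+\ge\lambda r/16\ge\gamma^4/128.$$
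Apply Lemma B.1 with $\beta=\beta_0$. ∎

### B.2 Section 4 proofs

We first expand the value of a stock-dependent policy into the products of Lemma A.3. Regard $[-1,1]$ as a subset of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a function $V$ on $\mathbb T$, write $V\langle\theta\rangle=\frac1{2\pi}\int_{\mathbb T}V(s)e^{-i\theta s}ds$.

Let $Y_0,\dots,Y_{H-1}$ be independent real noises drawn by the agent. Put $Y=\sum_kY_k$ and $y_k(\theta)=\mathbb Ee^{i\theta Y_k}$. The *noisy stock* is
$$\bar S_0=0,\qquad\bar S_{k+1}=\bar S_k+\gamma^kR_k+Y_k\in\mathbb T.$$
Consider a policy that uses $\bar\pi_k(\cdot|X_k,\bar S_k)$ for $k<H$ and a fixed action $a_0$ afterwards. For continuous $U$ on $\mathbb T$, we have $\mathbb E\,U(G+Y)=V_0(x,0)$, where
$$V_H(x,s)=\int U(s+\gamma^Hv)\,\eta^{a_0}(x)(dv),$$
$$V_k(x,s)=\sum_a\bar\pi_k(a|x,s)\,\mathbb E\big[V_{k+1}(X',s+\gamma^kR+Y_k)\mid x,a\big].$$
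Suppose either that every $Y_k$ has a trigonometric polynomial density on $[-\pi,\pi]$, or that $U$ and all $\bar\pi_k$ are trigonometric polynomials in $s$. The last expectation then equals, for every $s$, the finite sum
$$\sum_{\theta\in\mathbb Z}y_k(\theta)\,e^{i\theta s}\,\big(T_k^a(\theta)V_{k+1}\langle\theta\rangle\big)(x).$$
Since $V_H\langle\theta\rangle=U\langle\theta\rangle\phi_H^{a_0}(\theta)$, iteration gives the finite expansion
$$\mathbb E\,U(G+Y)=\sum_{\theta\in\mathbb Z^H}U\langle\theta_{H-1}\rangle\prod_{k<H}y_k(\theta_k)\ \Phi_\theta(x). \tag{3}$$
Here $\Phi_\theta$ is the product in Lemma A.3, with
$$u_0=\bar\pi_0(\cdot|\cdot,0),\qquad u_k=\bar\pi_k\langle\theta_{k-1}-\theta_k\rangle.$$
Action probabilities are nonnegative and sum to one for every $s$. Their zeroth Fourier coefficient is therefore a rule and every other coefficient is a contrast, as the lemma requires.

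**Proof of Theorem 4.1.** Suppose the models agree on $\Pi_{\rm Mark}$. Lemma A.3 with $\varepsilon=0$ and $\ell\to\infty$ gives $\Phi_\theta=\tilde\Phi_\theta$. In (3), take $Y_k=0$ and $U(s)=e^{i\xi s}$ with $\xi\in\mathbb Z$. These functions determine laws on $[-1,1]$. Hence the models agree on stock policies that are trigonometric polynomials before time $H$ and play $a_0$ afterwards.

Now take any Borel stock policy that plays $a_0$ from time $H$. Let $\mu$ be the sum of the laws of $S_0,\dots,S_{H-1}$ under this policy in both models. Approximate its action probabilities in $L^1(\mu)$ by continuous simplex-valued functions on $\mathbb T$. Approximate those uniformly by their Fejér means, which are also simplex-valued. Coupling actions until the first disagreement shows that the return laws converge in both models.

Truncating a policy at time $H$ changes its return by at most $2\gamma^H$, so the models agree on all stock policies. The reverse inclusion is immediate. The optimality claim follows because stock policies attain every attainable law in each model. ∎

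**Proof of Theorem 4.3.** Put $\kappa=1/(1-\gamma)$, and let $n\ge2$ be an integer chosen below. Let $H$ be the least integer with $\gamma^H\le1/n$. Then $H\le3\kappa\log n$, and $\Omega_k:=n\gamma^{-k/2}\le n^{3/2}$ for $k<H$.

*Constructing the policy.* The Jackson kernel provides an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $\Omega_k$ and has variance at most $C/\Omega_k^2$ (DeVore & Lorentz, 1993, Chapter 7). Give $Y_k$ this density. Independence yields $\mathbb E|Y|\le C\sqrt\kappa/n$.

Run $\pi$ in $\tilde m$ from $x$, and let $\bar\pi_k$ be the conditional law of $A_k$ given $(X_k,\bar S_k)$. By the Derman–Strauch theorem, $\bar S_H$ has the same law under $\pi$ and $\bar\pi$ in $\tilde m$.

Let $U$ be 1-Lipschitz on $[-1,1]$ with $U(0)=0$. Extend it linearly across the remaining arc of $\mathbb T$. The extension is 1-Lipschitz and bounded by 1. Under either policy, $\bar S_H$ is within $|Y|+\gamma^H$ of $G$. Therefore
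$$\big|\tilde{\mathbb E}^\pi U(G)-\tilde{\mathbb E}^{\bar\pi}U(G)\big|\le C\sqrt\kappa/n. \tag{4}$$

*Changing the model.* Only frequencies with $|\theta_k|\le\Omega_k$ contribute to (3). There are at most $(3n^{3/2})^H\le n^{4H}$ such terms, and their scalar coefficients have modulus at most 1. We apply Lemma A.3 with
$$b=n,\qquad\ell=8H\log n,\qquad N_k=\lceil64\kappa n\gamma^{k/2}\rceil.$$
These values are admissible because
$$8\gamma^k(\Omega_k+n)\le16n\gamma^{k/2}\le N_k,\qquad\ell\le24\kappa\log^2n\le64\kappa\sqrt n\le N_k.$$
Also $N\le130\kappa^2n$. Using $\binom N{N_k}\le(eN/N_k)^{N_k}$, we obtain
$$\log M\le65\kappa n\sum_{k\ge0}\gamma^{k/2}\log\big(C\kappa^3\gamma^{-3k/2}\big)\le C\kappa^2n\log(e\kappa).$$
The last step uses $\log\gamma^{-k}\le4\gamma^{-k/4}$ and $\sum_k\gamma^{k/4}\le4\kappa$. Hence $\ell+\log M\le C_1\kappa^{5/2}n$ for an absolute constant $C_1\ge1$.

Choose $n=\lfloor L/(C_1\kappa^{5/2})\rfloor$. If $n<2$, the theorem follows from $W_1\le2$. Otherwise $n\le L$, so (2) holds with $\varepsilon=e^{-L}$, and $M\varepsilon\le e^{-\ell}=n^{-8H}$. Thus
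$$\big|\mathbb E^{\bar\pi}U(G+Y)-\tilde{\mathbb E}^{\bar\pi}U(G+Y)\big|\le4H^2n^{-4H}\le4/n.$$
Removing $Y$ costs at most $2\mathbb E|Y|$. Combining this with (4) and taking the supremum over $U$ bounds the Wasserstein distance by $C\sqrt\kappa/n\le\delta:=C\kappa^3/L$.

*Planning.* Closeness is symmetric, so the optimal values of $\rho$ in the two models differ by at most $\operatorname{Lip}(\rho)\delta$. Applying the construction to policies whose values approach the optimum in $\tilde m$ gives planning loss at most $2\operatorname{Lip}(\rho)\delta$. ∎

For the lower bound we adapt a classical idea: disjoint Fourier supports make cancellation fail for convolutions (Feller, 1971, Section XV.2). Here the laws must be compactly supported and must yield a gap in optimal shortfall.

**Lemma B.2.** *For all sufficiently large integers $J$, there are laws $w_\pm$, $\nu_\pm$ and $\mu$ on $\mathbb Z$ with the following properties. The laws $w_\pm$ are symmetric. The supports of $w_\pm$, $\nu_\pm$ and $\mu$ lie within distance $J+1$, $J+2$ and $2J+3$ of zero, respectively.*

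*(a) For all signs $a,b$, we have $\|w_a*\nu_b-\mu\|_1\le\varepsilon_J:=Ce^{-cJ}$.*

*(b) The numbers $v_a=\sum_sw_a(s)\min_b\sum_j\nu_b(j)(s+j)_-$ satisfy $v_--v_+\ge2^{-12}$.*

*(c) We have $\nu_-(0)-\nu_+(0)\ge1/32$.*

*Proof.* With $\operatorname{sinc}u=(\sin u)/u$, set
$$K_0(j)=\operatorname{sinc}^2(\pi j/16)\binom{2J}{J+j}\Big/\binom{2J}J.$$
Its total mass lies between $1$ and $\sum_j\operatorname{sinc}^2(\pi j/16)=16$. If $\zeta$ is a sum of two independent uniform variables on $[-\pi/16,\pi/16]$, then
$$\hat K_0(\xi)=4^J\binom{2J}J^{-1}\,\mathbb E\cos^{2J}\Big(\frac{\xi+\zeta}2\Big).$$
Let $Q=(\delta_{-1}+2\delta_0+\delta_1)/4$, and let $K$ be $Q*K_0$ normalized to mass one. Then $K$ is symmetric, $K(0)\ge1/32$, $\hat K(\pi)=0$, and
$$|\hat K(\xi)|\le\omega:=(2J+1)\cos^{2J}(\pi/16)\qquad(\pi/4\le|\xi|\le\pi).$$
Define
$$g(j)=K(j)\cos(\pi j/2),\qquad\Delta(j)=\tfrac14\big(g(j-1)-2g(j)+g(j+1)\big),$$
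$$w_\pm(j)=K(j)\big(1\pm(-1)^j\big),\qquad\nu_\pm=Q*K\pm\Delta,\qquad\mu=Q*K*K.$$
The measures in the second line are probability laws, because $\hat K(\pi)=0$, $|\Delta|\le Q*K$ and $\sum_j\Delta(j)=0$. Part (c) follows from $\Delta(0)=-K(0)/2$.

For (a), the open arcs of radius $\pi/4$ around $0$, $\pi$ and $\pm\pi/2$ are disjoint. Moreover,
$$|\hat\Delta(\xi)|\le\tfrac12\big(|\hat K(\xi-\pi/2)|+|\hat K(\xi+\pi/2)|\big).$$
Each of the three cross terms in $\hat w_a\hat\nu_b-\hat\mu$ is therefore at most $\omega$ in modulus. Fourier inversion bounds the $\ell^1$ distance by $3\omega(4J+7)\le Ce^{-cJ}$.

For (b), put $f(s)=\sum_j(Q*K)(j)(s+j)_-$. Summation by parts gives
$$\sum_j\nu_\pm(j)(s+j)_-=f(s)\pm g(s)/4.$$
The function $|g|$ equals $K$ on even integers and vanishes on odd ones. Averaging (a) over $b$ gives $|\sum_s(w_+-w_-)(s)f(s)|\le(4J+6)\varepsilon_J$. Hence, for large $J$,
$$v_--v_+\ge\tfrac12K(0)^2-(4J+6)\varepsilon_J\ge2^{-12}.\qquad∎$$

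**Proof of Theorem 4.4.** Wasserstein error $\varepsilon$ changes a characteristic function at $z$ by at most $|z|\varepsilon$. The models are therefore $L$-close for $L=\frac12\log(1/\varepsilon)$, and Theorem 4.3 gives the upper bound.

For the lower bound, rescale the laws of Lemma B.2 to the lattice $\sigma\mathbb Z$, for any
$$\frac r{4J+6}\le\sigma\le\frac r{2J+3}. \tag{5}$$
Let lottery $\pm$ be $\mathrm{early}(s)$ with $s\sim w_\pm$, and let the two actions at $y$ contribute $\nu_\pm$. Then $\mathrm{sh}_--\mathrm{sh}_+\ge2^{-12}\sigma\ge c\gamma^3/J$.

A Markov policy chooses its action at $y$ independently of the route. In either model, its return law from the root is thus within $\varepsilon_J$ in $\ell^1$ of
$$\mu_\beta=(1-\beta)\delta_0+\beta\mu. \tag{6}$$
The two return laws are within $2\varepsilon_J$ in both $W_1$ and total variation. Take $J=\lceil C\log(1/\varepsilon)\rceil$ and $\beta=\beta_0$, and apply Lemma B.1. ∎

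### B.3 Section 5 proofs

**Proof of Theorem 5.1.** *Upper bounds.* Equal quantile sketches imply $W_1\le2/d$. Indeed, on each interval between consecutive levels, both quantile functions lie in a common range, and these ranges have total length at most 2. Equal categorical sketches imply $W_1\le h$, since linear interpolation on the grid approximates a 1-Lipschitz function within $h/2$. Theorem 4.4 applies in both cases.

If the first $d$ moments agree within $e^{-d}$, Taylor's theorem bounds the difference of characteristic functions on $[0,d/8]$ by
$$e^{d/8}e^{-d}+\frac{2(d/8)^{d+1}}{(d+1)!}\le e^{-7d/8}+2e^{-d-1}\le e^{-d/8}.$$
Apply Theorem 4.3 with $L=d/8$.

*Lower bound for moments.* Bernstein (1914) proved that the uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $d$ is at least $c/d$. By duality, as in Cai & Low (2011), there are two laws with the same first $d$ moments whose values of $\mathbb E|u|$ differ by at least $c/d$. Carathéodory's theorem lets us take them finitely supported. Scale them by $r$ and use them as lotteries over exits. Since $u_-=(|u|-u)/2$, Lemma B.1 gives loss at least $c_\alpha\gamma^3/d$.

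For the other two sketches, start from the construction in the proof of Theorem 4.4. Take $J=\lceil C\log d\rceil$, with $C$ large enough that $d^2J^2\varepsilon_J\to0$. We must make the sketches agree exactly.

*Lower bound for quantiles.* Let $F$ be the distribution function of $\mu$. At a lattice point $s$, the distribution function of (6) equals $\beta F(s)$ if $s<0$, and $1-\beta(1-F(s))$ otherwise. Every quantile level is at least $1/(2d)$ from both 0 and 1, and $\varepsilon_J\le1/(4d)$ for large $d$.

If this value is within $\varepsilon_J$ of a level for some $\beta\le1$, its slope in $\beta$ must therefore have modulus at least $1/(4d)$. So, for each lattice point and level, the set of such $\beta$ has length at most $8d\varepsilon_J$. The union of these sets has measure at most $8d^2(4J+7)\varepsilon_J\to0$.

Choose $\beta\in[\beta_0/2,\beta_0]$ outside this union. Every law on these lattice points that is within $\varepsilon_J$ of $\mu_\beta$ in $\ell^1$ crosses each level at the same point. All Markov policies from the root thus have the same quantile sketch in both models. Lemma B.1 gives loss at least $c_\alpha\gamma^3/\log d$.

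*Lower bound for the categorical sketch.* On $[-1,1]$, each hat function is a linear combination of $1$ and the functions $(z_l-u)_+$. It suffices to match the expectations of the latter. For each action $b$ at $y$, put
$$e_{b,l}=\int(z_l-u)_+\,\big((w_+-w_-)*\nu_b\big)(du).$$
Then $|e_{b,l}|\le4\varepsilon_J$. Also $e_{b,l}=0$ when $|z_l|>r$, because the two laws are supported on $[-r,r]$ and have the same mean.

Let $t=h/(2J+4)$. For large $d$, the interval (5) has length at least $h$, so we may choose $\sigma\in t+h\mathbb Z$. Then $j\sigma$ is at distance at least $t$ from $h\mathbb Z$ whenever $0<|j|\le J+2$. For $\chi_l=\delta_{z_l-t}-2\delta_{z_l}+\delta_{z_l+t}$ and $|j|\le J+2$, it follows that
$$\int(z_{l'}-u-j\sigma)_+\,\chi_l(du)=\big(t-|z_{l'}-z_l-j\sigma|\big)_+=t\,\mathbf 1\{l=l',\ j=0\}. \tag{7}$$
For each $l$ with $|z_l|\le r$, solve the two equations
$$e_{b,l}+t\big(p_l\,\nu_b(0)+q_l\big)=0,\qquad b\in\{+,-\}.$$
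By Lemma B.2(c), the solution satisfies $|p_l|,|q_l|\le C\varepsilon_J/t$.

Form a signed measure on routes by placing $\sum_lp_l\chi_l$ on early routes and $\sum_lq_l\chi_l$ on exits. These routes are available because $t\le r$ for large $d$. The signed measure has mass zero, and its positive and negative parts each have mass
$$\zeta\le Cd^2J\varepsilon_J=o(1/J).$$
Add the positive part to lottery $+$ and the negative part to lottery $-$, and divide both lotteries by $1+\zeta$.

By (7), the new lotteries have equal categorical sketches under either action at $y$. By linearity, the models have equal sketches under every Markov policy. Each optimal shortfall changes by at most $\zeta$, so their gap remains at least $c\gamma^3/J$ for large $d$. Lemma B.1 with $\beta=\beta_0$ completes the proof. ∎

## C Limitations and future work

The rates in $\varepsilon$ and $d$ are sharp for each fixed discount and CVaR level. We do not know whether the factor $(1-\gamma)^{-3}$ can be removed. The results assume finite spaces, bounded rewards and agreement on all Markov policies. They do not provide an efficient procedure for learning such a model. Finally, the example in Proposition 3.1 uses transient states, and we leave open whether stationary equivalence suffices in ergodic environments.
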